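\documentclass[10pt,twocolumn,letterpaper]{article}

\usepackage[margin=0.85in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Counting the Response Regions of PoLU Networks\\ by Using One Shared Unit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short, self-contained proof of the lower bound of Li, Ding and Li on the number of response regions of a network of Power Linear Units (PoLUs).
Their construction positions a sequence of troughs and tunes them to a common depth.
We replace it with a single sum of $p$ units, whose signs at $2p+1$ points show that it folds the line $2p$ times.
The original argument reaches the bound when $\lfloor n_i/n_0\rfloor$ is even for every hidden layer before the last, where $n_i$ is the width of the layer and $n_0$ is the input dimension.
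Ours reaches it whenever these widths satisfy $n_i\ge 3n_0/2$.
The printed hypothesis $n_i\ge n_0$ is not sufficient, as a network with two hidden units shows.
Under that hypothesis we prove a corrected bound.
\end{abstract}

\section{Introduction}
A hidden layer can send many different inputs to the same output, so that whatever the later layers compute is repeated many times over the input space.
Counting response regions is a way to measure this effect \cite{pascanu,montufar}.
Li, Ding and Li \cite{polu} introduced the Power Linear Unit (PoLU) and used this count to compare it with the Rectified Linear Unit (ReLU).
Their main theorem \cite[Theorem 2]{polu} concerns PoLUs with power $n>1$, and networks with $n_0$ inputs and $L$ hidden layers of widths $n_i\ge n_0$.
It asserts that such a network can have at least
\begin{equation}\label{eq:bound}
2^{n_0(L-1)}\left(\prod_{i=1}^{L-1}\left\lfloor\frac{n_i}{n_0}\right\rfloor^{n_0}\right)\sum_{j=0}^{n_0}\binom{n_L}{j}
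\end{equation}
response regions.

The central task is to fold the line $2p$ times with $p$ units.
In this paper, we do so with one formula and the intermediate value theorem.
We then count the regions directly, without quoting any result on networks or hyperplane arrangements.

The statement needs a correction for narrow layers, since \eqref{eq:bound} is false when $L=2$ and $n_0=n_1=n_2=1$ (Section \ref{sec:narrow}).
We prove \eqref{eq:bound} unchanged when $n_i\ge 3n_0/2$ for all $i<L$.
This includes every architecture to which the construction of \cite{polu} applies, as that construction needs two units per input coordinate.
For narrower layers the same proof gives a smaller factor.

\section{Related Work}
Pascanu \emph{et al.}\ \cite{pascanu} and Mont\'ufar \emph{et al.}\ \cite{montufar} developed the folding method for ReLU networks, and \cite{montufar} proves \eqref{eq:bound} for linear regions without the power of $2$.
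We keep their plan: divide each layer among the coordinates, fold each coordinate, and place a hyperplane arrangement in the last layer.
Telgarsky \cite{telgarsky} also multiplies oscillations by composition.
Serra \emph{et al.}\ \cite{serra} raised $\lfloor n_i/n_0\rfloor$ to $\lfloor n_i/n_0\rfloor+1$ for ReLU layers with $n_i\ge 3n_0$.
These constructions cannot give $2p$ folds for $p\ge2$, because a layer of $p$ ReLUs with one input has at most $p+1$ linear pieces.

The only earlier argument for \eqref{eq:bound} that we know is that of \cite{polu}.
Its key observation, which we also use, is that two opposite PoLUs add up to a function with a flat middle and a trough on each side.
It takes several such pairs, rescales each one, and interlaces their flat parts with their minima.
It then asserts that some linear combination has all of its minima at the same height.
In our construction all pairs share one unit, and the minima are neither located nor equalized.

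Two further ingredients are classical.
Forcing sign changes by letting one term dominate at each test point is familiar from Descartes' rule of signs.
Our last layer is a cyclic arrangement (see \cite{ziegler}), whose cells correspond to sign patterns of polynomials.

\section{Power Linear Unit}
This section gives the definitions, a one-layer theorem, and then the bound for deep networks.
Networks are fully connected, have biases, and end in one affine output unit.
The power $n>1$ is fixed throughout.

\begin{defn}
\cite{polu}
The PoLU is the function
\[
f(x)=\begin{cases}
x &\text{if } x\ge 0,\\
(1-x)^{-n}-1 &\text{if } x<0.
\end{cases}
\]
\end{defn}
Note that $f$ is continuous, $f>-1$, and $f''>0$ on the negative axis.
Its left and right derivatives satisfy
\begin{equation}\label{eq:kink}
f'_-(x)\ge f'_+(x)>0 .
\end{equation}
They differ only at $x=0$, where they are $n$ and $1$.

\begin{defn}
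An $m$-fold is a continuous function $\varphi:\R\to\R$ such that
(i) each $y\in(0,1)$ has at least $m$ preimages in $(0,1)$, and
(ii) outside a finite set $E_\varphi$, the function $\varphi$ is $C^1$ with nonzero derivative.
\end{defn}
For example, $f$ is a $1$-fold.
By (ii), a fold has finitely many strictly monotonic pieces, so it takes each value finitely often.
Hence, if $\varphi$ is an $m$-fold and $\psi$ is an $m'$-fold, then $\psi\circ\varphi$ is an $mm'$-fold, with exceptional set $E_\varphi\cup\varphi^{-1}(E_\psi)$.

\begin{defn}
\cite{polu}
Among the connected sets on which a function $F$ is both differentiable and monotonic, the maximal ones are called its response regions.
\end{defn}
Monotonicity in several variables is not spelled out in \cite{polu}.
In line with the coordinatewise folding used there, we take it to mean that no partial derivative of $F$ takes both signs on the set.

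\begin{thm}\label{thm:fold}
For every $p\ge2$, a network with one input and one hidden layer of $p$ PoLUs can compute a $2p$-fold.
\end{thm}

\begin{thm}\label{thm:main}
A network with $n_0$ inputs and $L$ hidden layers of $n_i\ge n_0$ PoLUs can compute a function with at least
\begin{equation}\label{eq:main}
\left(\prod_{i=1}^{L-1}M_i\right)\sum_{j=0}^{n_0}\binom{n_L}{j}
\end{equation}
response regions, where
\[
M_i=\begin{cases}
\left(2\lfloor n_i/n_0\rfloor\right)^{n_0} &\text{if } n_i\ge 2n_0,\\
4^{\,n_i-n_0} &\text{if } n_i<2n_0.
\end{cases}
\]
In particular, the bound \eqref{eq:bound} holds whenever $n_i\ge 3n_0/2$ for all $i<L$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:fold}]
Let $w(t)=f(t)+f(-t)$.
Then $w(1)>0$.
Since $w(0)=0$ and $w'_+(0)=1-n<0$, we also have $w(a)<0$ for some $a\in(0,1)$.
Put
\[
h_i(x)=f(x)+f(i-x)-i,\qquad g=\sum_{i=0}^{p-2}K^ih_i .
\]
All the $h_i$ share the unit $f(x)$, so $g$ uses $p$ units.

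The function $h_i$ vanishes on $[0,i]$, and $h_i(-t)=h_i(i+t)=w(t)$ for $t\ge0$.
So for $t\in\{a,1\}$ and $j=0,\dots,p-2$,
\begin{align*}
g(-t)&=(1+K+\dots+K^{p-2})\,w(t),\\
g(j+t)&=K^jw(t)+\sum_{i<j}K^ih_i(j+t).
\end{align*}
Fix $K>0$ so large that each of these numbers has the sign of $w(t)$.
As $g(0)=0$, the function $g$ is nonnegative at the integers $-1,0,\dots,p-1$ and negative somewhere in each of the $p$ gaps between them.
For a small $\delta>0$, it therefore takes every value in $(-\delta,0)$ at least twice in each gap.
Thus $\varphi(x)=-g(px-1)/\delta$ satisfies (i) with $m=2p$.

Away from $0,\dots,p-2$ we have $g''>0$, because all units have positive coefficients and one of $f(x)$, $f(-x)$ is on its curved part.
So $g'$ vanishes at most once on each of the $p$ remaining intervals, which gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $d=n_0$ and $m=n_L$.
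We build a function $F$ and a set $X$ of inputs that lie in different response regions of $F$.

\smallskip\noindent\emph{The first $L-1$ layers.}
If $n_i\ge2d$, give each coordinate $\lfloor n_i/d\rfloor$ units of layer $i$ and ignore the rest.
Otherwise, give two units to each of $n_i-d$ coordinates and one unit to each of the others.
A single unit computes the $1$-fold $f$, and a larger group computes the fold of Theorem \ref{thm:fold}.
The affine output map of each group is absorbed into the next layer.
Together these layers compute
\[
\Phi(x)=(\varphi_1(x_1),\dots,\varphi_d(x_d)),
\]
where each $\varphi_j$ is a fold (the identity if $L=1$).
Every point of $(0,1)^d$ has at least $\prod_{i<L}M_i$ preimages under $\Phi$.
Define the finite sets $E=\bigcup_jE_{\varphi_j}$ and $V=\bigcup_j\varphi_j(E)$.

\smallskip\noindent\emph{The last layer.}
Identify $y\in\R^d$ with the polynomial $t^d+\sum_{j=1}^d y_jt^{j-1}$, and let $\ell_k(y)$ be its value at $t=k$, for $k=1,\dots,m$.
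Each $\ell_k$ is an affine function of $y$ with positive coefficients.
Let $Y$ consist of the polynomials
\[
t^{d-|S|}\prod_{s\in S}\left(t-s-\tfrac12\right),\quad S\subseteq\{1,\dots,m\},\ |S|\le d .
\]
Such a polynomial is nonzero at $1,\dots,m$ and positive at $m+1$, and it changes sign between $k$ and $k+1$ exactly when $k\in S$.
So the $\sum_{j=0}^d\binom mj$ points of $Y$ give different sign patterns to $(\ell_1,\dots,\ell_m)$.

Now shrink and translate: replace $Y$ by $\varepsilon Y+v$ and $\ell_k(y)$ by $\ell_k((y-v)/\varepsilon)$.
For small $\varepsilon>0$ and $v$ near the center of the unit cube, we get $Y\subset(0,1)^d$.
By choosing $v$ outside finitely many hyperplanes, we also ensure that no point of $Y$ has a coordinate in $V$, and that no $\ell_k$ has a zero in $V^d$.
The network computes
\[
F(x)=\sum_{k=1}^{m}f\bigl(\ell_k(\Phi(x))\bigr),
\]
and the size of $X=\Phi^{-1}(Y)$ is at least \eqref{eq:main}.

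\smallskip\noindent\emph{The count.}
Let $c_{kj}>0$ be the coefficient of $y_j$ in $\ell_k$.
If $x_j\notin E$, the two one-sided derivatives of $F$ at $x$ in the $j$-th coordinate are, in some order,
\begin{equation}\label{eq:partial}
\varphi_j'(x_j)\sum_{k=1}^m c_{kj}\,f'_\pm\bigl(\ell_k(\Phi(x))\bigr).
\end{equation}
By \eqref{eq:kink}, both have the sign of $\varphi_j'(x_j)$, and they differ if some $\ell_k(\Phi(x))$ is zero.

Near a point $x\in X$, the function $F$ is $C^1$ and its partial derivatives are nonzero, say with signs $\sigma_j$.
So $x$ lies in a response region, namely its connected component in the set where $F$ is differentiable and $\sigma_j\partial_jF\ge0$ for all $j$.

Let $R$ be any connected set on which $F$ is differentiable and monotonic.
Its projection to the $j$-th axis is an interval $I_j$.
By \eqref{eq:partial}, $\varphi'_j$ has a single sign on $I_j\setminus E$, so $\varphi_j$ is strictly monotonic on $I_j$.
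Hence $\Phi$ is injective on $R$.

If $\ell_k(\Phi(x))=0$, then $\Phi(x)\notin V^d$, so some $x_j\notin E$, and \eqref{eq:partial} shows that $F$ is not differentiable at $x$.
Hence every $\ell_k\circ\Phi$ has constant sign on $R$, and $\Phi(R)$ contains at most one point of $Y$.
By injectivity, $R$ contains at most one point of $X$.
So $F$ has at least $|X|$ response regions.

Finally, if $3d/2\le n_i<2d$, then $M_i\ge2^d=(2\lfloor n_i/d\rfloor)^d$, which gives the last assertion.
\end{proof}

Since $F$ is $C^1$ with nonzero partial derivatives near each point of $X$, the count also holds if regions are required to be open, or the signs of the derivatives to be strict.
The proof also covers the Exponential Linear Unit \cite{elu} with $\alpha>1$, as claimed in \cite{polu}.
Indeed, $\mathrm{ELU}(\alpha x)/\alpha$ equals $x$ for $x\ge0$ and $e^{\alpha x}-1$ for $x<0$.
It has every property of $f$ that we used, with $\alpha$ in place of $n$.

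\section{Examples}
In this section, we first work out the smallest fold with an odd number of units, and then show why narrow layers need a correction.

\subsection{Three units}
Take $n=2$, $p=3$, $a=1/2$ and $K=18$, so that
\[
g(x)=19f(x)+f(-x)+18f(1-x)-18 .
\]
Its values at the seven test points are as follows.
\begin{center}
\small
\renewcommand{\arraystretch}{1.4}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{c|ccccccc}
\hline
$x$ & $-1$ & $-\frac12$ & $0$ & $\frac12$ & $1$ & $\frac32$ & $2$\\
\hline
$g(x)$ & $\frac{19}{4}$ & $-\frac{19}{18}$ & $0$ & $-\frac1{18}$ & $\frac14$ & $-\frac{17}{50}$ & $\frac{101}{18}$\\
\hline
\end{tabular}
\end{center}
Every value in $(-1/18,0)$ is therefore taken at least six times.

\subsection{Layers of width one}\label{sec:narrow}
Let $L\ge2$ and $n_0=n_1=\dots=n_L=1$, which the statement in \cite{polu} allows.
Then \eqref{eq:bound} equals $2^L$.
If some weight is zero, the computed function $F$ is constant and has one region.
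Otherwise, $F$ and the input of every unit are strictly monotonic functions of $x$.
Each unit then meets its kink at most once, so $F$ is differentiable outside at most $L$ points.
It has at most $L+1<2^L$ response regions, and \eqref{eq:bound} fails.
This also shows that the factor $M_i=1$ for these layers cannot be replaced by any constant larger than $1$.

\subsection{Discussion on the result}
The construction of \cite{polu} chooses a scale, a bias and a coefficient for each pair of units, subject to conditions on the positions and heights of the minima.
Here the only choice in $g$ is one sufficiently large number $K$.
Troughs of different depths already cover a common interval of values, provided that they all drop from above a common level to below it.

Sharing a unit also removes a parity restriction.
Disjoint pairs use an even number of units, so the argument of \cite{polu} gives only $2(p-1)$ folds when $p=\lfloor n_i/n_0\rfloor$ is odd.
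Theorem \ref{thm:fold} gives $2p$ folds for every $p\ge2$.

For $n_0=1$, the condition $n_i\ge3n_0/2$ excludes only layers of width one.
For $n_0\ge2$, we do not claim that it is necessary, and we leave open which narrower architectures satisfy \eqref{eq:bound}.
For those we prove only \eqref{eq:main}.

\section{Conclusions}
We showed that $p$ PoLUs can fold the line $2p$ times by checking the signs of one geometrically weighted sum.
One derivative formula then turns these folds into response regions.
This proves the bound of Li, Ding and Li whenever the hidden layers before the last have width at least $3n_0/2$, and a corrected bound on the whole range $n_i\ge n_0$, where the original statement can fail.

\end{document}
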